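# A short proof of the Lebesgue-type inequality for the orthogonal super greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wei and Ye on the orthogonal super greedy algorithm (OSGA) under the restricted isometry property (RIP). As long as the residual exceeds the best $j$-term error $\sigma_j$, each iteration lowers its squared norm by a fixed fraction of $\sigma_{j-1}^2-\sigma_j^2$. The theorem follows by induction on $j$. The argument uses only the lower RIP bound, and it replaces the error bound $8\sigma_n$ after $88n$ iterations by $\sigma_n$ after $5n$ iterations. In a separate section we show that the two-sided RIP reduces the count to $2n$, and to $n$ if at least two elements are selected per iteration.

**Keywords:** Orthogonal super greedy algorithm; Orthogonal matching pursuit; Restricted isometry property; Best $n$-term approximation; Lebesgue-type inequality

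## 1 Introduction

Greedy algorithms are a standard way to build sparse approximations from a redundant dictionary, see [1]. The orthogonal greedy algorithm (OGA) repeatedly selects the element most correlated with the residual and projects the target onto the span of everything selected so far. The orthogonal super greedy algorithm (OSGA) of Liu and Temlyakov [2] selects $s$ elements at a time.

A Lebesgue-type inequality compares the error of such an algorithm with the best $n$-term error. Wei and Ye [3, Theorem 3.1] obtained one for the OSGA under the restricted isometry property (RIP). That theorem is our subject. The support recovery results in [3, Sect. 2] are independent of it and are not considered here.

In Sect. 2, we prove the theorem, with better constants, from one elementary lemma and an induction. No external result is used. In Sect. 3, which is not needed for that proof, we refine the argument to lower the number of iterations further, and we apply the result to compressed sensing.

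## 2 Error bound for the OSGA

Let $H$ be a real Hilbert space and let $\mathcal D=\{\phi_i\}_{i\in I}$ be a dictionary, that is, a family of unit vectors with dense span. (Density plays no role below.) For a finite set $T\subset I$, let $P_T$ be the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in T\}$. For a target $f\in H$, the best $n$-term error is

$$\sigma_n:=\sigma_n(f,\mathcal D):=\inf_{\#T\le n}\|f-P_Tf\|,\qquad \sigma_0=\|f\|.$$

The isometry constant $\delta_m$ is the least $\delta\ge0$ such that

$$(1-\delta)\sum_{i\in J}a_i^2\le\Big\|\sum_{i\in J}a_i\phi_i\Big\|^2\le(1+\delta)\sum_{i\in J}a_i^2 \tag{2.1}$$

for all $J\subset I$ with $\#J\le m$ and all real $a_i$. It is nondecreasing in $m$.

> **Algorithm 1** OSGA($s$)
>
> Start with $\Lambda_0:=\emptyset$, $f_0:=0$ and $r_0:=f$. For $k=0,1,\dots$:
>
> (1) Choose a set $I_{k+1}$ of $s$ indices with $\min_{i\in I_{k+1}}|\langle r_k,\phi_i\rangle|\ge\sup_{i\notin I_{k+1}}|\langle r_k,\phi_i\rangle|$.
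>
> (2) Put $\Lambda_{k+1}:=\Lambda_k\cup I_{k+1}$ and $f_{k+1}:=P_{\Lambda_{k+1}}f$.
>
> (3) Put $r_{k+1}:=f-f_{k+1}$.

As in [3], the choice in step (1) is assumed to be possible. Ties may be broken arbitrarily. The case $s=1$ is the OGA.

We recall the earlier work. Zhang [4] proved that the OGA recovers $n$-sparse signals stably in $30n$ iterations if $\delta_{31n}\le1/3$. His proof, also presented in [5], splits the coefficients into dyadic blocks inside an induction on the number of unselected indices. Livshitz and Temlyakov [6] extended it to weaker hypotheses; see [7] for recent applications. Cohen, Dahmen and DeVore [8] gave a simpler proof, the simplest earlier one known to us, and obtained $\|r_{104n}\|\le8\sigma_n$ when $\delta_{105n}\le1/6$. Wei and Ye adapted that proof to arbitrary $s$.

**Theorem 2.1** ([3, Theorem 3.1]) *Let $s\ge1$ and $n\ge0$. If $\delta_{(88s+1)n}\le1/10$, then for every $f\in H$ the OSGA($s$) satisfies $\|r_{88n}\|\le8\sigma_n(f,\mathcal D)$.*

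We prove the following stronger statement.

**Theorem 2.2** *Let $s\ge1$, $n\ge0$ and $0\le\delta<1$, and let $A\ge4/(1-\delta)^2$ be an integer. If $\delta_{(As+1)n}\le\delta$, then for every $f\in H$ the OSGA($s$) satisfies*

$$\|r_{An}\|\le\sigma_n(f,\mathcal D).$$

For $\delta=1/10$, every integer $A\ge5$ is allowed. The choice $A=88$ gives Theorem 2.1, with $1$ in place of $8$.

In Sect. 2.1 we estimate the progress of one iteration, and in Sect. 2.2 we sum these estimates. Section 2.3 relates the argument to earlier ones.

### 2.1 Decrease of the residual

Put $\lambda_k:=\sup_{i\in I}|\langle r_k,\phi_i\rangle|$. The supremum is attained at some $i\in I_{k+1}$, and $f_{k+1}$ is at least as close to $f$ as $f_k+\langle r_k,\phi_i\rangle\phi_i$ is. Hence

$$\|r_{k+1}\|^2\le\|r_k\|^2-\lambda_k^2. \tag{2.2}$$

**Lemma 2.1** *Let $k\ge0$, $j\ge1$ and $\delta_{sk+j}\le\delta<1$. If $\|r_k\|>\sigma_j$, then*

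$$\sigma_{j-1}^2-\sigma_j^2\le\frac{4\lambda_k^2}{(1-\delta)^2}.$$

*Proof* Take any $T$ with $\#T\le j$ such that $g:=P_Tf=\sum_{i\in T}z_i\phi_i$ satisfies $\|f-g\|<\|r_k\|$. For each $i\in T$, the element $g-z_i\phi_i$ has at most $j-1$ terms, and $f-g\perp\phi_i$. Therefore

$$\sigma_{j-1}^2\le\|f-g+z_i\phi_i\|^2=\|f-g\|^2+z_i^2,\qquad i\in T. \tag{2.3}$$

The element $g-f_k$ has at most $sk+j$ terms. Its coefficient at $i\in T\setminus\Lambda_k$ is $z_i$. Its other terms have indices in $\Lambda_k$ and so are orthogonal to $r_k$. Since $f-g=r_k-(g-f_k)$, the lower bound in (2.1) gives

$$
\begin{aligned}
0<\|r_k\|^2-\|f-g\|^2&=2\langle r_k,g-f_k\rangle-\|g-f_k\|^2\\
&\le\sum_{i\in T\setminus\Lambda_k}\big(2\lambda_k|z_i|-(1-\delta)z_i^2\big).
\end{aligned}\tag{2.4}
$$

Some term of this sum is positive, so $|z_i|<2\lambda_k/(1-\delta)$ for some $i\in T$. Insert this in (2.3) and take the infimum over the admissible sets $T$. The infimum of $\|f-g\|$ is $\sigma_j$, so the lemma follows. $\square$

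### 2.2 The Lebesgue-type inequality

*Proof of Theorem 2.2* We show that $\|r_{Aj}\|\le\sigma_j$ for $j=0,\dots,n$. For $j=0$, both sides equal $\|f\|$.

Suppose that $\|r_{A(j-1)}\|\le\sigma_{j-1}$ but $\|r_{Aj}\|>\sigma_j$. For each of the $A$ integers $k$ with $A(j-1)\le k<Aj$, we have $\|r_k\|\ge\|r_{Aj}\|>\sigma_j$ and $sk+j\le(As+1)n$. Lemma 2.1 then gives $\lambda_k^2\ge(\sigma_{j-1}^2-\sigma_j^2)/A$. Summing (2.2) over these $k$, we get

$$\|r_{Aj}\|^2\le\sigma_{j-1}^2-(\sigma_{j-1}^2-\sigma_j^2)=\sigma_j^2,$$

a contradiction. This proves Theorem 2.2, and with it Theorem 2.1. $\square$

*Remark 2.1* Only the lower bound in (2.1) was used, and the selection rule entered only through (2.2). Suppose that each iteration merely selects some index with $|\langle r_k,\phi_i\rangle|\ge t\lambda_k$, where $0<t\le1$. Then (2.2) holds with $t^2\lambda_k^2$, and Theorem 2.2 holds for $A\ge4t^{-2}(1-\delta)^{-2}$. This also proves the inequality for the weak OGA in [8, Theorem 1.1].

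### 2.3 Comparison with earlier proofs

Several ingredients above are known. Inequality (2.2) is classical, and the expansion in (2.4) is the usual starting point, see [4] and [8, Lemma 2.2]. Comparing $\|r_{Aj}\|$ with $\sigma_j$ inductively, and bounding the coefficients of a near-best approximant from below by deleting terms, are ideas of [8]. Weighing the gain from adding one term against the cost of deleting one is familiar from forward-backward and replacement algorithms [9–11], where the algorithm itself deletes terms from its iterate.

The step that we have not found in the literature is to use a single positive term of (2.4) together with (2.3). In [3, 4, 8] the sum is instead estimated as a whole, which shrinks $\|r_k\|^2-\|f-g\|^2$ by a factor $1-c/\#(T\setminus\Lambda_k)$. The proofs in [3, 8] must then

- iterate this contraction to obtain exponential decay;
- group the indices $j$ into blocks across which $\sigma_j$ falls by a factor $4$;
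- bound the number of unselected indices of $T$ by a multiple of the block length;
- treat blocks of length one separately, by showing that all of $T$ is selected.

Lemma 2.1 gives an additive decrease that does not depend on $\#(T\setminus\Lambda_k)$, so none of these steps is needed. As $\delta\to1$, the method of [4] needs asymptotically fewer iterations than ours, though with a larger error constant. This has no bearing on Theorem 2.1, where $\delta=1/10$.

## 3 The number of iterations of the OSGA

In this section we use both sides of (2.1) to reduce $A$. For exactly $n$-sparse targets, Wang and Shim [12] showed that $\lceil2.8n\rceil$ iterations of the OGA suffice when the isometry constant is below an absolute bound. Xu [13] showed that $n$ iterations of the OSGA($s$) suffice for $s\ge8$, and conjectured the same for $s=2$. We obtain the following for arbitrary targets.

**Theorem 3.1** *Let $A=2$ if $s=1$, and $A=1$ if $s\ge2$. If $\delta_{(As+1)n}\le1/10$, then for every $f\in H$ the OSGA($s$) satisfies $\|r_{An}\|\le\sigma_n(f,\mathcal D)$.*

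Sections 3.1 and 3.2 contain the proof, and Sect. 3.3 gives the application to sparse recovery.

### 3.1 Correlations of the residual

The next lemma replaces (2.4). Its proof includes two standard facts: the RIP survives projecting out some of the elements (cf. [14]), and disjointly supported combinations are nearly orthogonal (Wielandt's inequality).

**Lemma 3.1** *Let $g=P_Tf=\sum_{i\in T}z_i\phi_i$ satisfy $\|f-g\|<\|r_k\|$, and let $\delta_{\#(T\cup\Lambda_k)}\le\delta<1$. Then $U:=T\setminus\Lambda_k$ is nonempty and*

$$\sum_{i\in U}\langle r_k,\phi_i\rangle^2\ge(1-\delta)^4\sum_{i\in U}z_i^2.$$

*Proof* If $U$ were empty, we would have $\|r_k\|\le\|f-g\|$. Put $J:=T\cap\Lambda_k$, $Q:=\mathrm{Id}-P_J$, $u:=Qg$ and $w:=Qf_k$. By Pythagoras' theorem, $\|g\|>\|f_k\|$. Since $P_Jg=P_Jf=P_Jf_k$, it follows that

$$\|u\|>\|w\|,\qquad r_k=(f-g)+u-w.$$

The vectors $Q\phi_i$, $i\in(T\cup\Lambda_k)\setminus J$, satisfy the inequalities (2.1). The upper bound holds because $Q$ is a contraction. The lower bound holds because applying $Q$ only adds terms with indices in $J$.

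Now $u=\sum_{i\in U}z_iQ\phi_i$, while $w$ is a combination of the $Q\phi_i$ with $i\in\Lambda_k\setminus T$. If $w\ne0$, let $c$ be the cosine of the angle between $u$ and $w$. The two vectors $u/\|u\|\pm w/\|w\|$ have coefficient sequences of equal $\ell_2$ norm. Hence $(1-\delta)(2+2c)\le(1+\delta)(2-2c)$, that is, $c\le\delta$. Thus $\langle u,w\rangle\le\delta\|u\|^2$, which also holds if $w=0$.

Finally, $r_k\perp\phi_i$ for $i\in\Lambda_k$, and $f-g\perp u$. Therefore

$$\sum_{i\in U}z_i\langle r_k,\phi_i\rangle=\langle r_k,u\rangle=\|u\|^2-\langle w,u\rangle\ge(1-\delta)\|u\|^2\ge(1-\delta)^2\sum_{i\in U}z_i^2.$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

### 3.2 The refined inequality

*Proof of Theorem 3.1* Let $\delta=1/10$. As in Sect. 2.2, suppose that $\|r_{A(j-1)}\|\le\sigma_{j-1}$ but $\|r_{Aj}\|>\sigma_j$, where $1\le j\le n$. Choose $g=P_Tf=\sum_{i\in T}z_i\phi_i$ with $\#T\le j$ and $\|f-g\|<\|r_{Aj}\|$. Put $\Delta:=\sigma_{j-1}^2-\|f-g\|^2>0$. It suffices to prove

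$$\|r_{A(j-1)}\|^2-\|r_{Aj}\|^2\ge\Delta, \tag{3.1}$$

since this gives the contradiction $\|r_{Aj}\|\le\|f-g\|$.

By (2.3), $z_i^2\ge\Delta$ for all $i\in T$. So for $A(j-1)\le k<Aj$ and $U=T\setminus\Lambda_k$, Lemma 3.1 gives

$$\frac1{\#U}\sum_{i\in U}\langle r_k,\phi_i\rangle^2\ge(1-\delta)^4\Delta. \tag{3.2}$$

If $s=1$, then $\lambda_k^2\ge0.9^4\Delta>\Delta/2$ for both values of $k$, and (2.2) gives (3.1).

If $s\ge2$, then $k=j-1$. Let $p,q\in I_{k+1}$ be distinct indices with the two largest values of $|\langle r_k,\phi_i\rangle|$. We claim that

$$b:=\langle r_k,\phi_p\rangle^2+\langle r_k,\phi_q\rangle^2\ge2(1-\delta)^4\Delta.$$

For $\#U\ge2$, this is immediate from (3.2). If $U=\{i\}$, then $i\notin I_{k+1}$, because otherwise $T\subset\Lambda_j$ and $\|r_j\|\le\|f-g\|$. Both terms of $b$ are then at least $\langle r_k,\phi_i\rangle^2$, and the claim again follows from (3.2).

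The element $h:=\langle r_k,\phi_p\rangle\phi_p+\langle r_k,\phi_q\rangle\phi_q$ satisfies $\langle r_k,h\rangle=b$ and $\|h\|^2\le(1+\delta)b$. Hence

$$\|r_k\|^2-\|r_{k+1}\|^2\ge\|r_k\|^2-\|r_k-h\|^2\ge(1-\delta)b\ge2\cdot0.9^5\,\Delta>\Delta.$$

This is (3.1). $\square$

### 3.3 Application to compressed sensing

**Corollary 3.1** *Let $\Phi$ be a real matrix with unit columns and $\delta_{3n}\le1/10$. Let $y=\Phi x+e$, where $x$ has at most $n$ nonzero entries. Let $\hat x$ be the coefficient vector produced from $y$ by $2n$ iterations of the OGA or by $n$ iterations of the OSGA($2$). Then*

$$\|\hat x-x\|_2\le\frac{2}{\sqrt{0.9}}\,\|e\|_2.$$

*Proof* By Theorem 3.1, $\|y-\Phi\hat x\|_2\le\sigma_n(y)\le\|e\|_2$, so $\|\Phi(\hat x-x)\|_2\le2\|e\|_2$. The vector $\hat x-x$ has at most $3n$ nonzero entries, and (2.1) gives the bound. $\square$

For $e=0$ the recovery is exact. With $s=2$ this is, for real matrices, the recovery statement conjectured in [13].
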